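# Locally Optimal Fundamental Cut Bases in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every spanning tree of a connected network with $n$ vertices defines a fundamental cut basis. Bunke, Hamacher, Maffioli and Schwahn search for a light basis by improving a start tree with edge swaps, and they observe small duality gaps on random networks. We study the worst case of this approach.

For unit weights and all $1\le k<n$, the largest weight of a basis that cannot be improved by $k$ simultaneous swaps is $\Theta(n^3/k)$, while the optimum is $O(n^2)$. For arbitrary non-negative weights, the worst ratio of such a basis to the optimum is $n/k$ up to a factor polylogarithmic in $k$. For every fixed $k$ and $\varepsilon>0$ we also construct weighted networks in which the heavy, median and center tree heuristics all return a tree that is $n^{1-\varepsilon}$ times worse than optimal. Variable neighbourhood search with neighbourhood size $k$ and best-neighbour descent never improves this tree.

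**Keywords:** fundamental cut basis, low-stretch spanning tree, locality gap, variable neighbourhood search

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges and non-negative edge weights $w_e$. Each edge of a spanning tree $T$ defines a cut of $G$, and these $n-1$ cuts form the *fundamental cut basis* of $T$. An edge $uv$ of $G$ lies in exactly $d_T(u,v)$ of them, where $d_T(u,v)$ is the number of edges on the tree path from $u$ to $v$. The weight of the basis is therefore
$$z(T)=\sum_{uv\in E}w_{uv}\,d_T(u,v).$$
The problem MinFDB asks for the minimum $Z_{\rm MinFDB}$ of $z(T)$. If all cut bases are admitted, the minimum $Z_{\rm MinDB}$ is attained by a Gomory–Hu cut tree [GH61], [BHMS07]. Every edge lies in some cut of any basis, so
$$w(E)\le Z_{\rm MinDB}\le Z_{\rm MinFDB}\le z(T)\le (n-1)\,w(E).\tag{1.1}$$
In particular, every spanning tree is within a factor $n-1$ of the optimum.

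An *edge swap* replaces an edge of a spanning tree by another edge of its cut. The *distance* between trees $T$ and $T'$ is $|E(T)\setminus E(T')|$, the least number of swaps leading from one to the other. We call $T$ *$k$-optimal* if no tree within distance $k$ has a smaller value of $z$.

Bunke, Hamacher, Maffioli and Schwahn [BHMS07] proved that MinFDB is NP-hard. They proposed four start heuristics, followed by edge-swap local search or variable neighbourhood search (VNS). On random networks with up to 30 vertices, their best combination came on average within 10% of $Z_{\rm MinDB}$. Amaldi, Liberti, Maffioli and Maculan [ALMM09] developed and tested such methods for the fundamental cycle basis problem MinFCB, which is NP-hard [DPK82] and APX-hard [GRA11]. We know of no worst-case analysis of the local optima for either problem.

Global optima are much better understood, since $z(T)/w(E)$ is an average stretch in the sense of [AKPW95]. Let $\sigma(p)$ be the least number such that $Z_{\rm MinFDB}\le\sigma(p)\,w(E)$ in all networks with at most $p$ vertices. Then
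$$\sigma(p)=O(\log p\,\log\log p)\tag{1.2}$$
by [AN19], with weights treated as edge multiplicities as in [AKPW95]. A logarithmic bound is announced in the recent preprint [Haj26], which we do not use. For unit weights the optimum is $O(n^2)$ [ABN07], [ELR07].

Section 2 gives upper bounds on the weight of $k$-optimal trees. In Section 3 we show that the bound $O(n^3/k)$ for unit weights is attained for all $k<n$. Thus, for fixed $k$, local optimality improves the trivial guarantee (1.1) by at most a constant factor. Section 4 treats the complete procedure of [BHMS07], consisting of start tree, perturbation and best-neighbour descent. For every fixed neighbourhood size, it can miss the optimum of a weighted network by a factor $n^{1-\varepsilon}$. The last section lists the questions that remain open.

## 2 Upper bounds for $k$-optimal trees

Besides (1.2) we need the following result of Abraham, Bartal and Neiman.

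**Theorem 2.1** ([ABN07, Theorem 2]). *Every connected graph $H$ with $p$ vertices has a spanning tree $S$ with $\sum_{u\ne v}d_S(u,v)/d_H(u,v)=O(p^2)$.*

The next proof contracts pieces of small diameter, a standard step since [AKPW95]. The use of Theorem 2.1 for a quadratic bound follows [ELR07].

**Theorem 2.2.** *Let $1\le k<n$ and let $T$ be $k$-optimal.*

a) *For arbitrary non-negative weights, $z(T)\le 4\,(1+\sigma(k+1))\,\frac nk\,w(E)$.*

b) *For unit weights, $z(T)=O(n^3/k)$.*

*Proof.* Put $L=\lceil n/(k+1)\rceil\le 2n/k$ and root $T$. As long as the remaining tree has depth at least $L$, take a deepest vertex and split off the subtree of its ancestor $L-1$ levels above. Each such subtree has at least $L$ vertices and the root is never removed, so at most $k$ subtrees are split off. We obtain at most $k+1$ pieces, each of diameter at most $2L-2$.

Contract the pieces, delete loops and merge parallel edges, adding their weights. Call the resulting network $Q$. Any spanning tree $S$ of $Q$, together with the pieces, gives a spanning tree $T'$ of $G$ within distance $k$ of $T$. If the pieces of $u$ and $v$ have distance $s$ in $S$, then $d_{T'}(u,v)\le 2L(s+1)$. Hence
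$$z(T)\le z(T')\le 2L\,\bigl(w(E)+z_Q(S)\bigr),$$
where $z_Q$ is the objective function of $Q$. An optimal $S$ gives a).

For b), let piece $i$ have $n_i$ vertices, so that an edge $ij$ of $Q$ has weight at most $n_in_j$. Attach $n_i$ pendant vertices to each vertex $i$ of $Q$. The new graph has at most $2n$ vertices. Apply Theorem 2.1 to it, and let $S$ be the restriction of the resulting tree to $Q$. Every edge $ij$ of $Q$ gives $n_in_j$ pairs of pendant vertices with graph distance 3 and tree distance at least $d_S(i,j)$. Therefore $z_Q(S)=O(n^2)$. □

## 3 A matching lower bound

### 3.1 The graph

Let $k,t\ge1$ and $K=1000k$. We start with a rooted tree whose vertices are called *hubs*. The root has level $t$ and eleven children of level $t-1$. Every other hub of level $i\ge1$ has two children of level $i-1$. For a hub $x$ of level $i$ put $h_x=3^i$. We write $x\sim y$ if one of the two hubs is a child of the other.

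The tree $T$ consists of the following parts.

- Each hub $x$ is joined to each of its children by a path with $h_x-1$ edges, called a *link*. The length of the link between $x$ and $y$ is denoted by $\lambda_{xy}$.
- Each hub $x$ carries $K$ *brooms*. A broom is a path with $h_x-1$ edges starting at $x$, with $h_x$ leaves attached to its other end. At level 0 it is a single edge.

The leaves of the brooms are called *terminals*, and $A_x$ is the set of the $Kh_x$ terminals of hub $x$. The graph $G$ arises from $T$ by adding all edges between $A_x$ and $A_y$ whenever $x\sim y$. These edges are the *chords*. All weights are 1.

The parameters balance two effects. A terminal that is reattached at a child hub gets a shorter broom, but moves away from most of its neighbours. A terminal that is reattached at the parent hub moves towards most of its neighbours, but gets a longer broom. We will see that neither move pays.

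A terminal of $A_x$ has $N_x=\sum_{y\sim x}|A_y|$ chords, of which the fraction $p_{xy}=|A_y|/N_x$ leads to $A_y$. If $y$ is a child of $x$, then $p_{xy}=1/11$. If $y$ is the parent of $x$, then $p_{xy}=9/11$, except that $p_{xy}=1$ when $x$ has level 0.

**Lemma 3.1.** *Let $x\sim y$ and $h=\max\{h_x,h_y\}$.*

a) *Every path in $G$ from $x$ to a terminal has at least $h_x$ edges.*

b) $h_x+h_y+1-\lambda_{xy}\ge h/3$.

c) $h_y+1-h_x+(1-2p_{xy})\lambda_{xy}\ge h/33$.

d) *For $u\in A_x$ and $v\in A_y$ we have $d_T(u,v)=h_x+\lambda_{xy}+h_y\le 7h_x$.*

*Proof.* Up to its first terminal, a path from $x$ lies in $T$. If that terminal belongs to $A_{x'}$, this part has length $d_T(x,x')+h_{x'}$. On every link we have $|h_x-h_y|=2h/3\le h-1=\lambda_{xy}$. Summing over the links between $x$ and $x'$ proves a).

Statements b) and d) follow from $\{h_x,h_y\}=\{h,h/3\}$ and $\lambda_{xy}=h-1$. In the three cases $p_{xy}=1/11,\ 9/11,\ 1$, the left side of c) equals
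$$\frac{5h}{33}+\frac2{11},\qquad \frac h{33}+\frac{18}{11},\qquad 1,$$
respectively. In the last case $h=3$. □

### 3.2 Local optimality

**Proposition 3.2.** *The tree $T$ is $k$-optimal in $G$.*

*Proof.* Let $T'$ be within distance $k$ of $T$, and write $d=d_T$ and $d'=d_{T'}$. On the edges of $T$ we have $d'\ge1=d$. It suffices to show that the sum of $d'-d$ over the chords is non-negative.

Put $\eta=1/500$. The tree $T'$ contains at most $k$ chords, and their ends lie in at most $2k=\eta K$ brooms. Every other broom lies completely in $T'$ and meets the rest of $T'$ only in its hub. We call the terminals of these other brooms *fixed*.

A terminal $u\in A_x$ is *stray* if, for some $y\sim x$, the path from $u$ to $y$ in $T'$ avoids $x$. Fixed terminals are not stray. So in every $A_x$ at least a fraction $1-\eta$ is fixed and at most a fraction $\eta$ is stray. A link is *broken* if one of its edges is missing from $T'$.

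*Chords without a stray end.* For such a chord $uv$ with $u\in A_x$ and $v\in A_y$,
$$d'(u,v)=d'(u,x)+d'(x,y)+d'(y,v)\ge h_x+d'(x,y)+h_y .$$
If the link $xy$ is not broken, the right side equals $d(u,v)$. If it is broken, the path from $x$ to $y$ in $T'$ contains a chord, so $d'(x,y)\ge h_x+h_y+1$ by Lemma 3.1 a). Hence none of these chords contributes a negative amount. By Lemma 3.1 b), those belonging to a broken link $xy$ contribute together at least
$$\frac{1-2\eta}{3}\,h\,|A_x||A_y|,\qquad h=\max\{h_x,h_y\}.\tag{3.1}$$

*Chords with a stray end.* For a stray terminal $u\in A_x$ define
$$c(u)=\sum_{v\text{ fixed}}d'(u,v)-\sum_v d(u,v),$$
where both sums run over terminals $v$ joined to $u$ by a chord. In $\sum_u c(u)$, each chord with a stray end occurs at most once with a positive sign and at least once with a negative sign. So these chords contribute at least $\sum_u c(u)$.

Suppose first that no link at $x$ is broken. The links at $x$ then form a subtree of $T'$. The path in $T'$ from $u$ to this subtree ends in a hub, because the inner vertices of links have degree 2 in $G$. Since $u$ is stray, this hub is not $x$ but some $y_0\sim x$. The path avoids $x$, so it is not a path of $T$ and must contain a chord. Therefore
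$$d'(u,y_0)\ge h_{y_0}+1,\qquad d'(u,y)=d'(u,y_0)+\lambda_{xy_0}+\lambda_{xy}\quad(y\sim x,\ y\ne y_0).$$
Let $\mu=\sum_{y\sim x}p_{xy}(h_x+\lambda_{xy}+h_y)$, which is at most $7h_x$. Lemma 3.1 c) gives
$$\sum_{y\sim x}p_{xy}\bigl(d'(u,y)+h_y\bigr)\ \ge\ \mu+h_{y_0}+1-h_x+(1-2p_{xy_0})\lambda_{xy_0}\ \ge\ \mu+\frac{h_x}{33}.$$
For fixed $v\in A_y$ we have $d'(u,v)=d'(u,y)+h_y$. Consequently
$$\frac{c(u)}{N_x}\ge(1-\eta)\Bigl(\mu+\frac{h_x}{33}\Bigr)-\mu\ge\Bigl(\frac{1-\eta}{33}-7\eta\Bigr)h_x>0 .$$

Now suppose that some link $xy$ at $x$ is broken. By Lemma 3.1 d), $c(u)\ge-7h_xN_x$, and $N_x\le11|A_y|$. So the sum of $c(u)$ over the stray terminals of $A_x$ is at least $-77\eta\,h\,|A_x||A_y|$. We charge this amount to the link $xy$. A broken link is charged at most once from each end. Since $154\eta<(1-2\eta)/3$, the contribution (3.1) covers both charges. □

### 3.3 The weight of the local optimum

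**Theorem 3.3.** *There is a constant $c>0$ such that for all $1\le k<n$ some graph with $n$ vertices and unit weights has $Z_{\rm MinFDB}\le3n^2$ and a $k$-optimal tree $T$ with $z(T)\ge c\,n^3/k$.*

*Proof.* In the graph of Section 3.1 there are $O(2^{t-i})$ hubs of level $i$. Each of them, with its brooms and the links to its children, accounts for $\Theta(K3^i)$ vertices. So the graph has $n_t=\Theta(K3^t)$ vertices.

If $n<n_1$, then $n=O(k)$, and the complete graph with an optimal tree proves the claim. Otherwise take the largest $t$ with $n_t\le n$ and attach $n-n_t$ pendant vertices to the root. This preserves $k$-optimality. Between the root and one of its children there are $K^23^{2t-1}$ chords, and their ends have distance more than $3^t$ in $T$. Hence
$$z(T)\ge K^23^{3t-1}=\Omega(n^3/k).$$

For a good tree, choose $u_x\in A_x$ for each hub $x$ and join $u_x$ to all terminals of the children of $x$. For one child $y$ of the root, also join $u_y$ to all terminals of the root. These chords form a tree on the terminals in which the ends of every chord have distance at most 3. Any extension to a spanning tree has value at most $3\binom n2+(n-1)^2\le3n^2$. □

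Together with Theorem 2.2 and (1.1), this gives the following result.

**Corollary 3.4.** *Let $1\le k<n$.*

a) *For unit weights, the maximum of $z(T)$ over all $k$-optimal trees in graphs with $n$ vertices is $\Theta(n^3/k)$.*

b) *For unit as well as for arbitrary weights, the worst ratio of a $k$-optimal tree to $Z_{\rm MinFDB}$, or to $Z_{\rm MinDB}$, is $\Omega(n/k)$ and $O(\sigma(k+1)\,n/k)$. For fixed $k$ it is $\Theta(n)$.*

For unit weights, the fundamental cycle basis of $T$ has length $z(T)+m-2n+2$ [BHMS07, proof of Theorem 3.2]. The two problems thus have the same $k$-optimal trees, and the lower bound $\Omega(n/k)$ on the ratio also holds for MinFCB.

If weights are allowed, the example need not be dense. Give each broom a single terminal, and give the chords between $A_x$ and $A_y$ weight $h_xh_y$. The proof of Proposition 3.2 is unchanged when each terminal of $A_x$ is counted with multiplicity $h_x$. There are still $\Theta(K3^t)$ vertices, and the chords have the same total weight as before. So the ratio $\Omega(n/k)$ also occurs in weighted networks of maximum degree $O(k)$.

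## 4 Start heuristics and variable neighbourhood search

A bad local optimum might be harmless if the start heuristics avoid it or if a perturbation escapes from it. The start trees of [BHMS07] are the following.

- The *heavy tree* is a spanning tree of maximum weight.
- The *median tree* and the *center tree* are shortest path trees from a vertex minimizing the sum, respectively the maximum, of the distances to all vertices. Distances count edges.
- A *feasible cut tree* arises from a Gomory–Hu cut tree by swapping edges until it is a subtree of $G$. The choice of the swaps is left open.

*Local search* moves to a best tree at distance 1 as long as this decreases $z$. Ties may be broken arbitrarily. *VNS with neighbourhood size $k$* applies $k$ arbitrary swaps to the current tree, runs local search, and keeps the result if it is an improvement.

**Theorem 4.1.** *For every $k\ge1$ and $\varepsilon>0$ there are arbitrarily large weighted networks with a spanning tree $T$ such that:*

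a) $z(T)\ge n^{1-\varepsilon}Z_{\rm MinFDB}$.

b) *$T$ is the unique heavy tree, the unique median tree and the unique center tree, and it is one of the feasible cut trees.*

c) *Local search from any tree within distance $k$ of $T$ ends in $T$. In particular, VNS with neighbourhood size at most $k$ never improves $T$.*

Statement c) is stronger than $k$-optimality, because a descent may lead further away from $T$. The main task will be to bound the length of such a descent independently of $n$.

### 4.1 The network and its start trees

Fix an integer $t\ge\max\{2,4/\varepsilon\}$. Let $q$ be a large odd integer, and put
$$R=q^t,\qquad K=q^2R .$$
Take the complete $K$-ary tree of height $t$. Its vertices are called *nodes*. The root $\rho$ has level $t$, and the leaves, again called *terminals*, have level 0. Replace the edge from each node of level $i$ to its parent by a path with $R^{i+1}$ edges, called a *leg of level $i$*. The tree now has $n_0=\Theta(K^tR)$ vertices. Attach to $\rho$ two paths with $n_0$ edges each. This completes $T$, and all edges of $T$ get weight 2.

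Finally, join any two terminals by a *chord*. Its weight is $(qK)^{1-j}$, where $j\ge1$ is the level of their lowest common ancestor. The chords at one terminal have total weight
$$\omega_0=(K-1)\sum_{j=1}^tq^{1-j}=(1+O(1/q))\,K .$$

*Proof of Theorem 4.1 a).* We have $n=3n_0=\Theta(q^{t^2+3t})$ and $w(E)=O(K^{t+1})$. The chords with $j=t$ have total weight $\frac12K^t(K-1)q^{1-t}$, and their ends have distance at least $2R^t$ in $T$. Hence $z(T)/w(E)=\Omega(q^{t^2-t+1})$. Since $(t^2-t+1)/(t^2+3t)>1-4/t$, the claim follows from (1.2) for large $q$. □

*Proof of Theorem 4.1 b).* Every chord has weight at most 1, so $T$ is the unique heavy tree.

The two attached paths make $\rho$ the unique center. It is also the unique median, because each component of $G-\rho$ has at most $n/3$ vertices. All chords join vertices of equal depth, so $T$ is the unique shortest path tree from $\rho$.

For the cut tree, we claim that a minimum cut between a terminal $u$ and $\rho$ has no other terminal on the side of $u$. Such a cut has weight at most $\omega_0+2<3K/2$. Let $S$ be the set of terminals on the side of $u$.

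The $K$ terminals below a node of level 1 form a clique with unit weights. Splitting this clique costs at least $K-1$, and at least $2(K-2)$ unless one part is a single terminal. So $S$ differs in at most one terminal from a union $S'$ of such cliques.

If $S'$ contains all terminals, then $T$ has $K$ edge-disjoint paths from $\rho$ to $S$, and the cut has weight at least $2K$. If $S'$ is a non-empty proper subset of the terminals, take a lowest node whose terminals are split by $S'$. Its level $j$ is at least 2, so the chords leaving $S'$ weigh at least
$$(K-1)K^{2j-2}(qK)^{1-j}\ge (K-1)K/q .$$
The weight of the chords leaving $S$ is smaller by at most $\omega_0$. Both cases contradict the bound $3K/2$. Hence $S'=\emptyset$ and $S=\{u\}$.

Now root any cut tree at $\rho$. Some edge on its path from a terminal $u$ to $\rho$ defines a minimum cut between them, so by the claim no other terminal is a descendant of $u$. In particular, the cut tree contains no chord. Swapping its edges outside $E$ one at a time for edges of $T$ therefore produces $T$. □

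### 4.2 Trees close to $T$

In this subsection $T'\ne T$ is a spanning tree within distance $r$ of $T$. The number $q$ is sufficiently large in terms of $r$ and $t$, and constants in $O(\cdot)$ may depend on $r$ and $t$.

Legs and chords are together called *segments*. Chords get level $-1$, so that a segment $e$ of level $i$ has $|e|=R^{i+1}$ edges. Every cycle, and every path between terminals, is a union of segments.

The tree $T'$ contains the two attached paths and misses at most one edge of each leg. Let $B$ be the set of *broken* legs, those with a missing edge. For $x\in B$, let $C_x$ be the cycle that the missing edge of $x$ closes in $T'$. The paths $P_f$ and $P'_f$ joining the ends of a chord $f$ in $T$ and $T'$ satisfy
$$P'_f=P_f\ \triangle\ \mathop{\triangle}_{x\in B,\ x\subseteq P_f}C_x .\tag{4.1}$$
Indeed, the right side lies in $T'$, and its vertices of odd degree are the ends of $f$.

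Let $x\in B$ have level $i$. The top edges of the legs of level $i$ form a cut, so $C_x$ contains a second leg of level $i$. We choose one and call it $x^*$. At the lower end of $x$, the cycle $C_x$ continues with a segment of level $i-1$.

Let $a$ be the highest level of a broken leg, and put
$$W_i=K\,(K/q)^i,\qquad \theta=\theta(T')=W_aR^a .$$
For a non-empty set $J$ of segments, let $\omega(J)$ be the total weight of the chords $f$ for which $P_f$ contains all members of $J$. Note that $\omega(J)=0$ if $|J|>2t$. By a *term* we mean a number $\pm q^d$ with $d\in\mathbb Z$. Its *size* is $q^d$.

**Lemma 4.2.** *Every $\omega(J)$ is a sum of at most $2t$ terms such that the following holds for each leg $x\in J$, where $i$ is the level of $x$.*

a) *If $J=\{x\}$, one term is $+W_i$ and the others have size at most $W_i/q$.*

b) *If $|J|\ge2$, all terms have size at most $W_i/q$.*

c) *If $J$ contains another leg of level at most $i$, all terms have size at most $W_i/K$.*

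*Proof.* We may assume that $J$ lies on a path of $T$ between two terminals, since otherwise we can take the empty sum.

Suppose that $J$ lies on a path from a terminal to $\rho$, with lowest level $i_0$ and highest level $i_1$. Then
$$\omega(J)=K^{i_0}(K-1)\sum_{j=i_1+1}^tq^{1-j}.$$
After multiplying out, the unique largest term is $K^{i_0+1}q^{-i_1}$. It equals $W_i$ if $i_0=i=i_1$. It is at most $W_i/q$ if $i_1>i$, and at most $W_i/K$ if $i_0<i$.

Otherwise the shortest path of $T$ containing $J$ rises to a node of some level $j$ and descends again. Let its end legs have levels $i_0,i_1<j$, the first being on the side of $x$. Then $i_0\le i<j$, and $\omega(J)$ is the single term
$$K^{i_0+i_1}(qK)^{1-j}\le K^iq^{-i}=W_i/K.\qquad\square$$

We first show that one of the highest broken legs can be repaired with a substantial gain.

**Lemma 4.3.** *Some swap decreases $z(T')$ by at least $\theta/2$.*

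*Proof.* Consider the components of the forest $T\cap T'$. The upper ends of all broken legs of level $a$ lie in the component of $\rho$. Their lower ends lie in other components, which are pairwise distinct. Contract all components in $T'$, and choose a broken leg $x$ of level $a$ whose lower component is farthest from that of $\rho$. Let $g$ be the chord by which $T'$ leaves this component towards $\rho$. Then $g$ lies in $C_x$, and it does not lie in $C_y$ for any other broken leg $y$ of level $a$.

Swap $g$ for the missing edge of $x$. A path of $T'$ changes only if it contains $g$. It is then replaced by its symmetric difference with $C_x$, so its length changes by at most $|C_x|$.

Call a chord $f$ *exceptional* if $P_f$ contains a broken leg of level below $a$ or two broken legs of level $a$. By Lemma 4.2, the exceptional chords have total weight $O(qW_a/K)$. The same bound holds for the at most $r$ edges of $T$ missing from $T'$, and the other edges of $T$ are not affected.

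Let $f$ be a chord that is not exceptional. By (4.1), its path changes exactly if $x\subseteq P_f$. In this case it changes from $P_f\triangle C_x$ to $P_f$, which saves $|C_x|-2|C_x\cap P_f|$ edges. The gain of the swap is therefore
$$\sum_{e\subseteq C_x}|e|\,\bigl(\omega(\{x\})-2\omega(\{x,e\})\bigr)+O\bigl(qW_a|C_x|/K\bigr),$$
where $e$ runs over the segments of $C_x$.

Put $s=|C_x|-2R^{a+1}$. As $C_x$ contains $x$, $x^*$ and a segment of level $a-1$, we have $s\ge R^a$ and $|C_x|\le3Rs$. Since $K=q^2R$, the error is $O(W_as/q)$. The segments $x$ and $x^*$ contribute together $-2R^{a+1}\omega(\{x,x^*\})$, which is $O(W_as/q^2)$ by Lemma 4.2 c). The other segments contribute $(1+O(1/q))W_as$ by Lemma 4.2 a) and b). For large $q$ the gain is thus at least $W_as/2\ge\theta/2$. □

The best swap need not be this repair. To control it, we look at the digits of the objective value. Choose $D$, depending only on $t$, such that all weights are integer multiples of $q^{-D}$ and both $n\,w(E)$ and $W_{t-1}R^t$ are smaller than $q^D$. Since $q$ is odd, there is a unique expansion
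$$z(T')-z(T)=\sum_{d=-D}^D\delta_d\,q^d,\qquad \delta_d\in\mathbb Z,\quad|\delta_d|<q/2 .$$
We call the $\delta_d$ the *digits* of $T'$. They are defined in this way for every spanning tree, and those of $T$ are zero. The important point in the next lemma is that the bound in b) does not depend on $r$.

**Lemma 4.4.** *There are functions $A,F:\mathbb N\to\mathbb N$, depending only on $t$, with the following properties.*

a) *$|\delta_d|\le A(r)$ for all $d$.*

b) *If $q^d\ge\theta$ and $|\delta_j|\le M$ for all $j>d$, then $\delta_d\ge-F(M)$.*

*Proof.* For a segment $e$ let $B_e=\{x\in B: e\subseteq C_x\}$. We write $[\,\cdot\,]$ for the indicator of a statement. By (4.1), $e$ lies in exactly one of $P_f$ and $P'_f$ if and only if $P_f$ contains an odd number of members of $B_e$. For every finite set $X$,
$$[\,|X|\text{ odd}\,]=\sum_{\emptyset\ne I\subseteq X}(-2)^{|I|-1}.$$
Hence
$$[e\subseteq P'_f]-[e\subseteq P_f]=\bigl(1-2[e\subseteq P_f]\bigr)\sum_{\emptyset\ne I\subseteq B_e}(-2)^{|I|-1}\,[P_f\text{ contains all of }I].$$
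Multiply by $w_f|e|$, sum over all chords $f$ and segments $e$, and add the contribution of the missing edges of $T$. This gives
$$z(T')-z(T)=\sum_e\ \sum_{\emptyset\ne I\subseteq B_e}(-2)^{|I|-1}|e|\,\bigl(\omega(I)-2\omega(I\cup\{e\})\bigr)\ +\ 2\sum_{x\in B}\bigl(|C_x|-2\bigr).\tag{4.2}$$

Expand (4.2) into terms by Lemma 4.2, writing $|C_x|$ as the sum of its segment lengths and integer factors as repetitions. Only sets with $|I|\le2t$ contribute, so the number of terms arising from one pair $(e,I)$ is bounded in terms of $t$. Each $C_x$ consists of at most $r$ chords and at most $r$ paths of $T$, and so has at most $r(2t+1)$ segments. The total number of terms is therefore at most some $A(r)$. If $q>2A(r)$, the digit $\delta_d$ is the number of terms $+q^d$ minus the number of terms $-q^d$. This proves a).

Call $(x,e)$ a *main pair* if $x\in B$ and $e$ is a segment of $C_x$ other than $x$ and $x^*$. Its *value* is $W_i|e|$, where $i$ is the level of $x$. We sort the terms of (4.2) into three groups.

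1. *Terms from pairs $(e,I)$ with $e\in\{x,x^*\}$ for some $x\in I$.* Let $i$ be the level of $x$. The two summands with $I=\{x\}$ combine to $-2R^{i+1}\omega(\{x,x^*\})$. After this cancellation, every term comes from some $R^{i+1}\omega(J)$ in which $J$ contains $x$ and a second leg of level at most $a$. If $i=a$, its size is at most $R^{a+1}W_a/K<\theta$. If $i<a$, its size is at most $R^aW_{a-1}<\theta$.

2. *Terms from the other pairs $(e,I)$.* Here $(x,e)$ is a main pair for every $x\in I$. If $|I|=1$, one term is positive and equals the value of that main pair. By Lemma 4.2, every other term is smaller in size than the value of each of the $|I|$ main pairs. These main pairs determine $(e,I)$.

3. *Terms from the last sum.* Each main pair $(x,e)$ gives two terms $|e|$, which are smaller than its value. The remaining terms have size at most $R^{a+1}<\theta$.

Let $N_d$ be the number of main pairs of value $q^d$. If $q^d\ge\theta$, the terms of size $q^d$ consist of $N_d$ positive terms and of terms belonging to sets of at most $2t$ main pairs of larger value. So there is a constant $\gamma$, depending only on $t$, such that
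$$|\delta_d-N_d|\le\gamma\,(N_{d+1}+\dots+N_D)^{2t}\qquad\text{whenever }q^d\ge\theta .\tag{4.3}$$

Under the assumptions of b), this gives $N_j\le M+\gamma(N_{j+1}+\dots+N_D)^{2t}$ for all $j>d$. Going down from $j=D$, we obtain a bound on $N_{d+1}+\dots+N_D$ that depends only on $M$ and $t$. Since $N_d\ge0$, statement b) follows from (4.3). □

### 4.3 The length of a descent

**Lemma 4.5.** *For every $r$ there is a number $L(r)$, depending only on $r$ and $t$, such that for all sufficiently large $q$, local search from any tree within distance $r$ of $T$ stops after at most $L(r)$ steps.*

*Proof.* The *order* of a step is the largest $d$ for which it changes $\delta_d$. The changes in the lower digits amount to less than $q^d$. Since $z$ decreases, the step decreases $\delta_d$.

We prove the following by induction on $d$. For every $r$ there is a number $L_d(r)$ such that, for large $q$, every run of consecutive steps of order at most $d$ that starts within distance $r$ of $T$ has at most $L_d(r)$ steps. We can take $L_{-D-1}(r)=0$, and the case $d=D$ is the lemma.

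For the induction step put
$$M=A(r),\qquad p=M+F(M)+2,\qquad r_0=r,\qquad r_{j+1}=r_j+L_{d-1}(r_j)+1 .$$
None of these numbers depends on $q$. Take $q>8A(r_p)$ so large that the induction hypothesis holds for $r_0,\dots,r_{p-1}$ and that Lemmas 4.3 and 4.4 hold for the distances $r$ and $r_p$.

A step changes the distance from $T$ by at most one. By induction on $j$, the $j$-th step of order $d$ in the run, if there is one, is among its first $r_j-r$ steps, and all trees up to its end are within distance $r_j$ of $T$.

Suppose that the run has a $p$-th step of order $d$, starting at $T'$. The digits of $T'$ above position $d$ are those at the beginning of the run, so their absolute values are at most $M$. The digit in position $d$ has been decreased $p-1$ times and has not changed otherwise. Thus $T'$ has
$$\delta_d\le M-(p-1)<-F(M),\tag{4.4}$$
and in particular $T'\ne T$.

Local search takes a best swap, so this step gains at least $\theta(T')/2$ by Lemma 4.3. On the other hand, by Lemma 4.4 a) it gains at most
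$$2A(r_p)\sum_{j\le d}q^j\le4A(r_p)\,q^d<q^{d+1}/2 .$$
As $\theta(T')$ is a power of $q$, it follows that $\theta(T')\le q^d$. Now Lemma 4.4 b) contradicts (4.4).

The run therefore has fewer than $p$ steps of order $d$, and we can take $L_d(r)=r_p$. □

*Proof of Theorem 4.1 c).* Take $q$ so large that Lemma 4.5 holds for $r=k$ and Lemma 4.3 holds for $r=k+L(k)$. Local search from a tree within distance $k$ of $T$ stops at a tree within distance $k+L(k)$. By Lemma 4.3, every such tree other than $T$ admits an improving swap. So the search stops at $T$. □

## 5 Conclusion and Further Research

For unit weights, the heaviest $k$-optimal fundamental cut basis has weight $\Theta(n^3/k)$. This interpolates between the trivial bound $O(n^3)$ and the bound $O(n^2)$ for optimal trees. A polylogarithmic approximation guarantee cannot follow from $k$-optimality alone unless $k$ is within a polylogarithmic factor of $n$. In weighted networks, the heavy, median and center trees, followed by VNS with a fixed neighbourhood size and best-neighbour descent, do not guarantee a ratio $n^{1-\varepsilon}$ for any $\varepsilon>0$.

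Corollary 3.4 b) leaves a factor $\sigma(k+1)$ open when $k$ grows with $n$. The networks in Theorem 4.1 are extremely large in terms of $k$ and $1/\varepsilon$, and the proof uses the best-neighbour rule. It would be useful to have a polynomial dependence on $k$, and to cover other descent rules and specific swap rules for the feasible cut tree. Finally, both constructions contain large complete bipartite subgraphs. We do not know the worst ratio of a 1-optimal tree in planar networks.

## References

[ABN07] I. Abraham, Y. Bartal, and O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. In *Proceedings of SODA*, 2007. arXiv:cs/0610003.

[AKPW95] N. Alon, R.M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing*, 24(1):78–100, 1995.

[ALMM09] E. Amaldi, L. Liberti, F. Maffioli, and N. Maculan. Edge-swapping algorithms for the minimum fundamental cycle basis problem. *Mathematical Methods of Operations Research*, 69:205–233, 2009.

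[AN19] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM Journal on Computing*, 48(2):227–248, 2019.

[BHMS07] F. Bunke, H.W. Hamacher, F. Maffioli, and A. Schwahn. Minimum cut bases in undirected networks. Report, Technische Universität Kaiserslautern, March 2007.

[DPK82] N. Deo, G.M. Prabhu, and M.S. Krishnamoorthy. Algorithms for generating fundamental cycles in a graph. *ACM Transactions on Mathematical Software*, 8(1):26–42, 1982.

[ELR07] M. Elkin, C. Liebchen, and R. Rizzi. New length bounds for cycle bases. *Information Processing Letters*, 104(5):186–193, 2007.

[GH61] R.E. Gomory and T.C. Hu. Multi-terminal network flows. *J. Soc. Indust. Appl. Math.*, 9(4):551–570, 1961.

[GRA11] G. Galbiati, R. Rizzi, and E. Amaldi. On the approximability of the minimum strictly fundamental cycle basis problem. *Discrete Applied Mathematics*, 159(4):187–200, 2011.

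[Haj26] M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.
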